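# How Long Must a Cycle Be? Matching Bounds for Cyclical Gradient-based Sampling on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

The automatic cyclical sampler of Pynadath, Bhattacharya, Hariharan and Zhang runs through $s$ pairs of step size and balancing parameter, yet its convergence bound is that of a single pair. We determine how much the number of pairs matters. We consider lazy chains on $\{-1,1\}^d$ and energies with gradient norm $O(\sqrt d)$. Among targets that some schedule mixes in $e^R$ steps, where $C\log d\le R\le d$, the worst-case slowdown of the best cycle of length $s$ relative to the best schedule is

$$\exp\Big(\Theta\big(d/s+R^{1/3}(d/s)^{2/3}\big)\Big),$$

up to factors polynomial in $d$. An explicit cycle that does not depend on the target attains the upper bound. The lower bound holds for smooth, strongly concave energies, even when the cycle is tuned to the target. In particular, order $d/\log d$ pairs are necessary and sufficient to preserve polynomial mixing. We also construct a target that one cycle mixes in polynomial time, while every schedule whose balancing parameter is nondecreasing in the step size needs $e^{\Omega(d)}$ steps.

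## 1 Introduction

Gradient-based proposals let a discrete Markov chain update many coordinates at once (Zhang et al., 2022; Sun et al., 2023). They are governed by a step size $\alpha$ and a balancing parameter $\beta$. To handle multimodal targets, the automatic cyclical sampler (ACS) of Pynadath et al. (2024) varies both periodically. It uses short cycles, typically of length 8 or 20, and gives larger steps a larger $\beta$.

The theory of ACS does not account for these choices. For smooth, strongly concave energies on the hypercube, its mixing bound is exponential in $d$ and involves only the last pair of the cycle. This leaves open whether a cycle can be much faster than every fixed pair, how many pairs are useful, and what is lost by tying $\beta$ to $\alpha$.

We answer these questions on the hypercube, for lazy chains and energies with gradient norm $O(\sqrt d)$:

- We give an explicit cycle of length at most $s$ that competes with every schedule mixing in $e^R$ steps. It loses a factor $\exp(O(d/s+R^{1/3}(d/s)^{2/3}))$ times a polynomial in $d$ (Theorem 5.6).
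- We construct one smooth, strongly concave energy whose best mixing time with $s$ pairs is $e^{\Theta(d/s)}$, up to polynomial factors, for all $s$ at once. On it, every schedule with $\beta$ nondecreasing in $\alpha$ needs exponential time (Theorem 5.7).
- We prove that both terms in the exponent are necessary. With no bound on the optimal mixing time, the worst-case slowdown is $\exp(\Theta(d/s^{2/3}))$, again up to polynomial factors (Theorem 5.8).
- We show that the separations of Theorem 5.7 also occur for a multilinear energy, whose gradient gives the exact finite differences of the log-probability (Proposition 5.9).

## 2 Related Work

**Gradient-based Discrete Sampling.** The proposals studied here descend from Zanella (2020), Grathwohl et al. (2021) and Zhang et al. (2022). Sun et al. (2023) tune a single pair $(\alpha,\beta)$, and Pynadath et al. (2024) cycle through several. Gissler et al. (2026) prove contraction of discrete Langevin samplers under weak interactions. They also discuss how the sampler depends on the extension of the energy to $\mathbb R^d$, the issue that Proposition 5.9 addresses.

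**Varying the Step Size.** Livingstone and Zanella (2022) show that a mismatched step size can be exponentially costly, and Grazzi et al. (2026) show that randomizing it restores robustness. The closest separation we know is due to Qin (2026), building on lower bounds of Lee et al. (2021) and others. There, a random step size improves the worst-case spectral gap of the continuous Metropolis-adjusted Langevin algorithm, because different step sizes control different sets. The improvement is polynomial, and the hard target may depend on the fixed step size. Our separation is exponential, holds on a single target, and is quantified for every number of pairs. Wang et al. (2024) analyze cycles that temper the target, whereas our kernels all preserve it.

**Techniques.** Quantizing each parameter of a smooth family at scale $d^{-1/2}$ is classical in universal coding (Rissanen, 1984), and it explains the term $d/s$. The second term comes from the Metropolis correction. Our rounding argument is in the spirit of Beck and Fiala (1981). Our comparison of products and sums of kernels adapts the quantum union bound and the detectability lemma (Gao, 2015; Anshu et al., 2016). Our treatment of mixtures is a decomposition argument of the kind in Madras and Randall (2002).

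## 3 Preliminaries

### 3.1 Problem Definition

Let $\Theta=\{-1,1\}^d$ with $d\ge2$, and let $\pi(x)\propto e^{U(x)}$ for an energy $U\in C^1(\mathbb R^d)$. The encoding $\{0,1\}^d$ only rescales $\alpha$. We write $x^{(i)}$ for the neighbor of $x$ obtained by flipping coordinate $i$.

A *pair* is $\eta=(\alpha,\beta)\in(0,\infty]\times[\frac12,1]$, with endpoints included for convenience. Its proposal is

$$Q_\eta(x,y)\propto\exp\Big(\beta\langle\nabla U(x),y-x\rangle-\frac{\|y-x\|^2}{2\alpha}\Big)\propto\exp\big\langle\beta\nabla U(x)+x/\alpha,\;y\big\rangle .$$

Let $P_\eta$ be the resulting Metropolis–Hastings kernel. Its flow between distinct states and its Dirichlet form are

$$F_\eta(x,y)=\min\{\pi(x)Q_\eta(x,y),\,\pi(y)Q_\eta(y,x)\},\qquad \mathcal E_\eta(f)=\tfrac12\sum_{x,y}F_\eta(x,y)(f(x)-f(y))^2 .$$

The flow between two sets is the sum of $F_\eta$ over their elements.

### 3.2 Schedules and Mixing Times

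A *schedule* is a deterministic sequence of pairs $\eta_1,\eta_2,\dots$, which may depend on $U$. A *cycle of length $s$* is a schedule with period $s$. A schedule is *monotone* if it contains no two pairs with $\alpha>\alpha'$ and $\beta<\beta'$. The schedules defined in Section 4.3 of Pynadath et al. (2024) are monotone.

Unless stated otherwise, each step uses the lazy kernel $L_\eta=(I+P_\eta)/2$. The mixing time of a schedule is the least $T$ with

$$\max_x\|\delta_xL_{\eta_1}\cdots L_{\eta_T}-\pi\|_{TV}\le\tfrac14 .$$

Let $T_s(U)$ be its minimum over cycles of length at most $s$, and $T_\infty(U)$ its minimum over all schedules.

## 4 A Universal Cyclical Schedule

### 4.1 Motivation: The Ridge of the Metropolis Flow

This subsection is heuristic. The logarithm of each term in $F_\eta(x,y)$ is concave in $(\beta,1/\alpha)$, with curvature $O(d)$. If we accept a loss of $e^K$, one term alone can be rounded to a grid of spacing $\sqrt{K/d}$. That takes about $d/K$ pairs.

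The minimum of the two terms, however, has a ridge. For a class of moves proposed with probability $e^{-R}$, the slope across the ridge can reach $\sqrt{Rd}$. The acceptable pairs then form a sliver of length $\sqrt{K/d}$ and width $K/\sqrt{Rd}$, with unknown orientation. We meet all such slivers by placing points densely along the *lines* of a coarse grid.

### 4.2 The Schedule

Fix $1\le K\le d$ and $R\ge K$. With the constant $C_1$ of Lemma B.1, set

$$J=\Big\lceil\frac{C_1d}{K}\Big\rceil,\quad H_j=\frac{C_1d}{(1+j)^2},\quad M_j=\Big\lceil\sqrt{H_j/K}\Big\rceil,\quad M_j'=\Big\lceil\sqrt{\min(H_j,R)/K}\Big\rceil .$$

For $j=0,\dots,J$, *chart $j$* identifies a point $(\beta,t)$ of $\mathsf B=[\frac12,1]\times[0,1]$ with the pair satisfying $1/\alpha=j\beta+t$. Cut $\mathsf B$ into $M_j\times M_j$ equal cells, and cut each side of each cell into $M_j'$ equal segments.

Let $S_{K,R}$ be the set of endpoints of these segments, over all charts. The universal cycle runs through $S_{K,R}$ in any order.

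## 5 Theoretical Analysis

**Assumption 5.1.** $\|\nabla U\|\le\Gamma\sqrt d$ on $[-1,1]^d$.

**Assumption 5.2.** $U\in C^2(\mathbb R^d)$ and $-\Gamma I\preceq\nabla^2U\preceq-I$.

The upper bounds use only Assumption 5.1. Assumption 5.2 implies both assumptions of Pynadath et al. (2024). The constants $c,C>0$ depend only on $\Gamma$ and may change from line to line. Put

$$\mathcal K(s,R)=d/s+R^{1/3}(d/s)^{2/3}.$$

We first relate schedules to flows.

**Lemma 5.3.**

i. For every $f$, $\operatorname{Var}_\pi f\le6\,T_\infty(U)\sup_\eta\mathcal E_\eta(f)$.

ii. If $\operatorname{Var}_\pi f\le A\sum_{\eta\in S}\mathcal E_\eta(f)$ for every $f$, then a cycle through $S$ mixes in at most $4A|S|^3\log(4/\min\pi)$ steps.

iii. Suppose $0<\pi(\Omega)\le\frac12$ and $F_\eta(\Omega,\Omega^c)\le\phi\,\pi(\Omega)$ for every pair of a schedule. Then its mixing time, lazy or not, is at least $1/(4\phi)$.

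*Proof.* See Appendix A. ∎

Under Assumption 5.1 we have $\min\pi\ge e^{-Cd}$, and all flows of the pair $(\infty,\frac12)$ are at least $e^{-Cd}$. By part ii, this pair alone mixes in $e^{Cd}$ steps.

### Upper Bound

**Lemma 5.4.** We have $|S_{K,R}|\le C_2\,d\sqrt R/K^{3/2}$ for a constant $C_2\ge1$. Under Assumption 5.1, every pair $\eta$ and function $f$ satisfy

$$\mathcal E_\eta(f)\le e^{12K}\sum_{\eta'\in S_{K,R}}\mathcal E_{\eta'}(f)+8e^{-2R}\operatorname{Var}_\pi f .$$

*Proof.* See Appendix B. ∎

**Theorem 5.6.** For $s\ge1$ and $R\ge5$ there is a cycle of length at most $s$, depending only on $(d,s,R,\Gamma)$, with the following property. For every $U$ satisfying Assumption 5.1 and $T_\infty(U)\le e^R$, its mixing time is at most

$$d^{C}e^{C\mathcal K(s,R)}\,T_\infty(U).$$

*Proof.* Since $T_\infty\le e^{Cd}$ always holds, we may assume $R\le Cd$. Put $K=\max\{1,C_2\mathcal K(s,R)\}$. If $K>d$, use the single pair $(\infty,\frac12)$.

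Otherwise use $S=S_{K,\max(R,K)}$. Its size is polynomial in $d$ and is at most $C_2\max\{d/K,\,d\sqrt R/K^{3/2}\}\le s$. Lemmas 5.3(i) and 5.4 give

$$\operatorname{Var}_\pi f\le6T_\infty e^{12K}\sum_{\eta\in S}\mathcal E_\eta(f)+48e^{-R}\operatorname{Var}_\pi f .$$

As $48e^{-R}\le\frac12$, the last term can be absorbed. Now apply Lemma 5.3(ii). ∎

### Lower Bounds

Our targets have many modes, each of which can be left efficiently only by pairs near its own *key*. Define the *position* of a pair by

$$\mathsf p(\eta)=\Big(2\beta-1,\ \frac1{\alpha\beta}-\lambda\Big),$$

where $\lambda>0$ is an absolute constant fixed in Appendix C. Cut $[0,1]^2$ into $N=N_1N_2$ equal cells, with $N_k$ divisions along axis $k$. The keys $\eta_1,\dots,\eta_N$ are the pairs positioned at the cell centers. We also use the small step $\eta_0=(1/\log d,\frac12)$.

**Lemma 5.5.** There are absolute constants $\Gamma_0$ and $\rho_0\in(0,\frac12]$ with the following property. Let $d$ be large, $0\le\rho\le\rho_0$, $N_1,N_2\ge2$ and $N\le d^2$. Then there are an energy satisfying Assumptions 5.1 and 5.2 with $\Gamma=\Gamma_0$, a number $R_0\in[0,d\rho^2]$, and disjoint sets $\Omega_1,\dots,\Omega_N$ with $\frac1{4N}\le\pi(\Omega_j)\le\frac1N$, such that:

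i. For every $f$, $\operatorname{Var}_\pi f\le d^Ce^{R_0}\sum_{j=0}^N\mathcal E_{\eta_j}(f)$.

ii. For every $j\ge1$ and every pair $\eta$, with $(\Delta_1,\Delta_2)=\mathsf p(\eta)-\mathsf p(\eta_j)$,

$$F_\eta(\Omega_j,\Omega_j^c)\le Ce^{-R_0-cd\,\kappa_j(\eta)},\qquad\kappa_j(\eta)=\min\{1,\ \Delta_1^2+\Delta_2^2+\rho|\Delta_2|\}.$$

*Proof.* See Appendix C. ∎

Suppose that at least $N/16$ indices $j$ satisfy $\kappa_j(\eta)\ge\kappa$ for every pair $\eta$ of a schedule. The union of $\lceil N/16\rceil$ of the corresponding sets has mass in $[\frac1{64},\frac14]$. By Lemma 5.3(iii), the schedule has mixing time

$$T\ge d^{-C}e^{R_0+c\kappa d}.\tag{1}$$

**Theorem 5.7.** For every large $d$ there is an energy $U$ satisfying Assumptions 5.1 and 5.2 with $\Gamma=\Gamma_0$ such that:

i. A cycle of length at most $d$ mixes in $d^C$ steps.

ii. For all $s\ge1$, $\ d^{-C}e^{cd/s}\le T_s(U)\le d^Ce^{Cd/s}$. The lower bound holds for every schedule with at most $s$ distinct pairs.

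iii. Every monotone schedule has mixing time at least $e^{cd}$.

The lower bounds also hold without laziness. So does the time bound in part i, if each pair is used twice in succession.

*Proof.* Apply Lemma 5.5 with $\rho=0$ and $N_1=N_2=\lfloor\sqrt{d-1}\rfloor$. Lemma 5.3(ii) gives part i, and Appendix D.1 treats the non-lazy cycle. Theorem 5.6 with $R=C\log d$ gives the upper bound in part ii, because $\mathcal K(s,R)\le2d/s+R$.

The lower bound in part ii is trivial if $s>N/8$. Otherwise put $h=(32s)^{-1/2}$. At most $(2hN_1+1)^2\le8h^2N+2$ keys lie within $\ell_\infty$ distance $h$ of a given position. Hence $s$ pairs come this close to at most $N/4+2s\le N/2$ keys, and (1) applies with $\kappa=h^2$.

For part iii, note that if $\mathsf p(\eta)<\mathsf p(\eta')$ in both coordinates, then $\beta<\beta'$ and $\alpha>\alpha'$. A monotone schedule therefore avoids either the open lower-left quadrant or the open upper-right quadrant at $(\frac12,\frac12)$. It stays at distance at least $\frac16$ from all keys in $[0,\frac13]^2$ or from all keys in $[\frac23,1]^2$. Apply (1) with $\kappa=\frac1{36}$. ∎

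Thus, under the assumptions of Pynadath et al., an exponential bound is unavoidable for cycles of bounded length. It is also unavoidable for monotone schedules of any length, however they are tuned. Both statements hold on a target that a different cycle mixes in polynomial time.

**Theorem 5.8.** Let $\Gamma\ge\Gamma_0$, let $d$ be large, and let $s\ge1$ and $C\log d\le R\le d$. Then

$$c\,\mathcal K(s,R)-C\log d\ \le\ \sup_{U:\ T_\infty(U)\le e^R}\ \log\frac{T_s(U)}{T_\infty(U)}\ \le\ C\,\mathcal K(s,R)+C\log d .$$

The supremum is over energies satisfying Assumption 5.1, with or without Assumption 5.2. If the constraint on $T_\infty$ is dropped, the same bounds hold with $d/s^{2/3}$ in place of $\mathcal K(s,R)$.

*Proof.* The upper bound is Theorem 5.6. If $s>d^{3/2}$, then $\mathcal K\le2$ and the lower bound is trivial. If $R\le d/s$, then $\mathcal K\le2d/s$ and Theorem 5.7 applies.

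In the remaining case, $\varrho=\sqrt{R/d}$ lies in $(s^{-1/2},1]$. Apply Lemma 5.5 with

$$\rho=\rho_0\varrho,\qquad N_1=\lceil2(s/\varrho)^{1/3}\rceil,\qquad N_2=\lceil2s^{2/3}\varrho^{1/3}\rceil .$$

Then $4s\le N\le9s\le d^2$ and $T_\infty\le d^Ce^{R_0}\le e^R$.

The positions of any $s$ pairs miss the interiors of at least $N/2$ cells. For the key of such a cell, each pair has $|\Delta_1|\ge1/(2N_1)$ or $|\Delta_2|\ge1/(2N_2)$. Either way, $\kappa_j\ge c(\varrho/s)^{2/3}$. By (1),

$$\log(T_s/T_\infty)\ge cd(\varrho/s)^{2/3}-C\log d=cR^{1/3}(d/s)^{2/3}-C\log d .$$

Since $R>d/s$, we have $R^{1/3}(d/s)^{2/3}\ge\mathcal K/2$. For the last claim, take $R=d$ here and $R=Cd$ in Theorem 5.6. ∎

### Exact Finite Differences

The construction uses the freedom in extending $\log\pi$ to $\mathbb R^d$. The separations of Theorem 5.7 survive when this freedom is removed.

**Proposition 5.9.** For every large $d$, parts i–iii of Theorem 5.7 hold, for lazy chains, for a multilinear energy whose partial derivatives are bounded on $[-1,1]^d$ by an absolute constant. This energy satisfies Assumption 5.1 but not Assumption 5.2.

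*Proof.* See Appendix D.2. ∎

## 6 Conclusion and Limitations

We have determined the worst-case cost of a short cycle, up to constants in the exponent and polynomial factors. Cycling can replace exponential mixing by polynomial mixing. Obtaining this gain whenever it is available takes order $d/\log d$ pairs, and they cannot in general lie on a monotone curve.

The results concern binary variables and schedules fixed before the run. The general upper bound is for lazy chains. The hard targets are purpose-built, so they do not show that short monotone cycles fail on trained models. Finally, our lower bounds cover all step sizes, but our fast cycles need not obey the condition $\alpha\beta M<1$ used in the analysis of Pynadath et al., where $M$ is the Lipschitz constant of $\nabla U$.

## References

- A. Anshu, I. Arad, T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B*, 2016.
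- J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- P. Diaconis, M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.*, 1987.
- J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.
- A. Gissler, S. Saremi, F. Bach. Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587, 2026.
- W. Grathwohl, K. Swersky, M. Hashemi, D. Duvenaud, C. Maddison. Oops I took a gradient: scalable sampling for discrete distributions. *ICML*, 2021.
- S. Grazzi, S. Livingstone, L. Riou-Durand. On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710, 2026.
- Y. T. Lee, R. Shen, K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021.
- S. Livingstone, G. Zanella. The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *J. R. Stat. Soc. B*, 2022.
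- N. Madras, D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*, 2002.
- P. Pynadath, R. Bhattacharya, A. Hariharan, R. Zhang. Gradient-based discrete sampling with automatic cyclical scheduling. *NeurIPS*, 2024. arXiv:2402.17699.
- Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.
- J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 1984.
- H. Sun, B. Dai, C. Sutton, D. Schuurmans, H. Dai. Any-scale balanced samplers for discrete space. *ICLR*, 2023.
- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- L. Wang, X. Liu, A. Smith, Y. Atchadé. On cyclical MCMC sampling. arXiv:2403.00230, 2024.
- G. Zanella. Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.*, 2020.
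- R. Zhang, X. Liu, Q. Liu. A Langevin-like sampler for discrete distributions. *ICML*, 2022.

## A Proof of Lemma 5.3

Norms are in $L^2(\pi)$, and $f$ has mean zero. Each lazy kernel is self-adjoint, with $0\preceq L_\eta\preceq I$ and $\langle f,(I-L_\eta)f\rangle=\mathcal E_\eta(f)/2$.

**Part i.** Let $\hat P=L_1\cdots L_T$ attain $T=T_\infty$. Any two rows of $\hat P$ are within total variation $\frac12$, and $\hat P^*$ is a Markov operator. Hence $\hat P\hat P^*$ reduces the oscillation of any function by at least half, so its eigenvalues on mean-zero functions are at most $\frac12$. Therefore

$$\|f-\hat Pf\|^2\ge(1-2^{-1/2})^2\|f\|^2\ge\|f\|^2/12 .$$

Write $f-Lg=L(f-g)+(I-L)f$. Convexity in an eigenbasis of $L$ gives

$$\|f-Lg\|^2\le\|f-g\|^2+\langle f,(I-L)f\rangle .$$

Iterating yields $\|f-\hat Pf\|^2\le\frac T2\sup_\eta\mathcal E_\eta(f)$, and part i follows.

**Part ii.** Let $s=|S|$, and number the kernels in the order in which they act on functions. Put $f_0=f$, $f_k=L_kf_{k-1}$ and $e_k=\langle f_{k-1},(I-L_k)f_{k-1}\rangle$. Then

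$$\|f_k-f_{k-1}\|^2\le e_k\le\|f_{k-1}\|^2-\|f_k\|^2 .$$

With $\delta=\|f\|^2-\|f_s\|^2$, the triangle inequality gives

$$\langle f,(I-L_k)f\rangle^{1/2}\le\sqrt{e_k}+\|f-f_{k-1}\|\le\sum_{i\le k}\sqrt{e_i}\le\sqrt{s\delta}.$$

Thus $\|f\|^2\le2As^2\delta$. After $k$ cycles the total variation distance is at most $\frac12(\min\pi)^{-1/2}e^{-k/(4As^2)}$, which gives the claim.

**Part iii.** Start from $\pi(\cdot\mid\Omega)$. The law at every time is at most $\pi/\pi(\Omega)$, so each step exits $\Omega$ with probability at most $\phi$. The distance to $\pi$ after $k$ steps is at least $\frac12-k\phi$. ∎

## B Proof of Lemma 5.4

Fix a chart $j$ and a state $x$. Put

$$a_i=-x_i\partial_iU(x),\qquad e_i=a_i-j,\qquad u_i=2(\beta e_i-t).$$

The proposal flips coordinate $i$ with probability $p_i=e^{u_i}/(1+e^{u_i})$. With $\xi_i=\mathbf 1\{y_i\ne x_i\}$,

$$\ell_{xy}(\beta,t):=\log Q(x,y)=\sum_i\xi_iu_i-\Lambda_x,\qquad\Lambda_x=\sum_i\log(1+e^{u_i}).$$

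**Lemma B.1.** For a suitable $C_1=C_1(\Gamma)\ge1$, the following hold on $[\frac14,\frac54]\times[-\frac14,\frac54]$:

$$\nabla^2\Lambda_x\preceq H_jI,\qquad\partial_\beta\ell_{xy}\le H_j,\qquad\partial_t\ell_{xy}\le H_j,\qquad\Lambda_x\le(1+j)H_j .$$

*Proof.* Let $\omega_i=(1+|a_i|)^2/(1+j)^2$. By Assumption 5.1, $\sum_i\omega_i\le(1+\Gamma)^2d/(1+j)^2$. Since $1+j\le(1+|a_i|)(1+|e_i|)$,

$$(1+|e_i|)^2e^{-|e_i|/2}\le C(1+|e_i|)^{-2}\le C\omega_i .$$

If $e_i<0$, then $p_i\le e^{u_i}\le Ce^{-|e_i|/2}$. If $e_i\ge0$, then $1-p_i\le Ce^{-|e_i|/2}$ and $\omega_i\ge1$. So coordinate $i$ contributes to the first three quantities at most

$$4p_i(1-p_i)(1+e_i^2)\le C\omega_i,\qquad2(\xi_i-p_i)e_i\le C\omega_i,\qquad2(p_i-\xi_i)\le C\omega_i .$$

Its contribution to $\Lambda_x$ is at most $e^{u_i}\le C\omega_i$ if $e_i<0$. If $e_i\ge0$, it is at most $C(1+a_i)\le C(1+j)\omega_i$. Sum over $i$. ∎

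**Size of the set.** Chart $j$ contributes at most $8M_j^2M_j'$ pairs. This is at most $8$ if $H_j\le K$, and at most $64H_j\sqrt R/K^{3/2}$ otherwise. Since $\sum_jH_j\le2C_1d$ and $J+1\le Cd/K$, the size bound follows.

**Small steps.** If $1/\alpha\le J\beta$, then $\eta$ lies in chart $\lfloor1/(\alpha\beta)\rfloor$. Otherwise let $\eta^\circ$ be the point $(\beta,0)$ of chart $J$. Every flip has smaller odds under $\eta$ than under $\eta^\circ$, so

$$Q_\eta(x,y)\le e^{\Lambda_x(\eta^\circ)}Q_{\eta^\circ}(x,y)\le e^KQ_{\eta^\circ}(x,y).$$

Thus $\mathcal E_\eta\le e^K\mathcal E_{\eta^\circ}$. As $K\le R$, it suffices to prove, for $\eta$ in a chart $j$, that

$$\mathcal E_\eta(f)\le e^{11K}\sum_{\eta'\in S_{K,R}}\mathcal E_{\eta'}(f)+8e^{-3R}\operatorname{Var}_\pi f .\tag{2}$$

**Rounding.** Fix $x\ne y$, and linearize $\ell_{xy}$ and $\ell_{yx}$ at $\eta$. Cells have squared diameter $5/(4M_j^2)$. By Lemma B.1, on a cell containing $\eta$ each function is at least its linearization minus $K$.

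Two closed half-planes through the origin always share a nonzero vector. So we can move from $\eta$ to the boundary of its cell without decreasing either linearization. We arrive on an axis-parallel segment with endpoints in $S_{K,R}$ and length at most

$$K\big/\sqrt{H_j\min(H_j,R)} .$$

It remains to choose an endpoint $\eta'$.

*Case $H_j\le96R$.* Take the endpoint with the smaller coordinate. By the one-sided derivative bounds, each linearization drops by at most $\sqrt{96}\,K\le10K$. Hence $F_\eta(x,y)\le e^{11K}F_{\eta'}(x,y)$, and (2) follows.

*Case $H_j>96R$.* Call $(x,y)$ *typical* if $\|\nabla\ell_{xy}(\eta)\|_\infty\le\sqrt{6RH_j}$. If $(x,y)$ is typical, take an endpoint that does not decrease the linearization of $\ell_{yx}$. The linearization of $\ell_{xy}$ drops by at most $\sqrt6\,K$, so again $F_\eta(x,y)\le e^{11K}F_{\eta'}(x,y)$. The same argument applies if $(y,x)$ is typical.

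It remains to bound the moves that are atypical in both directions. For $y\sim Q_\eta(x,\cdot)$ and $\|\Delta\|\le\frac14$,

$$\log\mathbb E\,e^{\langle\Delta,\nabla\ell_{xy}(\eta)\rangle}=\Lambda_x(\eta+\Delta)-\Lambda_x(\eta)-\langle\Delta,\nabla\Lambda_x(\eta)\rangle\le\tfrac12H_j\|\Delta\|^2 .$$

Take $\Delta$ of length $\sqrt{6R/H_j}<\frac14$ in each of the four axis directions. By Markov's inequality, $(x,y)$ is atypical with probability at most $4e^{-3R}$. For mean-zero $f$, these moves therefore contribute at most $2\sum_x\pi(x)f(x)^2\cdot4e^{-3R}$ to $\mathcal E_\eta(f)$. This proves (2). ∎

## C Proof of Lemma 5.5

All constants in this appendix are absolute. In particular, they do not depend on $\rho$ or $N$. A quantity is *negligible* if it is at most $Ce^{-cd}$.

Let $n=4\lfloor d/12\rfloor$ and $n'=d-2n$. Write $x=(w,v)$, where the *selector* $w$ has $n'$ coordinates and the *lock* $v=(v^1,v^2)$ has two blocks of $n$ coordinates. Let $\bar v=(\bar v^1,\bar v^2)$ be the vector of block means.

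### C.1 The Lock

Set $m_+=(\frac12,0)$ and $m_-=(0,-\frac12)$, and define

$$D_\pm(v)=n\|\bar v-m_\pm\|_1,\qquad\sigma_\pm(v)\propto e^{-7D_\pm(v)},\qquad V_\pm=\{v:\pm(\bar v^1+\bar v^2)\ge\tfrac14\}.$$

For $k_0\in[n/4,3n/4]$, log-concavity gives $\binom nk\le3^{|k-k_0|}\binom n{k_0}$. Hence

$$\sigma_\pm(\bar v=m)\le e^{-6n\|m-m_\pm\|_1},\qquad\sigma_\pm(\bar v=m_\pm)\ge c.\tag{3}$$

Let $\tanh h_0=\frac12$. For small $\rho$, the implicit function theorem gives $u=h_0+O(\rho^2)$ with

$$\rho\tanh\rho+u(\tanh u-\tfrac12)=0.\tag{4}$$

Define the fields $a_+=(\rho\mathbf 1,-u\mathbf 1)$ and $a_-=(u\mathbf 1,\rho\mathbf 1)$, and the kernels

$$q^\pm_{b,t}(v,v')\propto\exp\langle ba_\pm+tv,\,v'\rangle .$$

**Lemma C.1.** For small enough $\epsilon$ and $\rho_0$, and every $\rho\in[0,\rho_0]$, there is $R_0\in[0,n\rho^2]$ such that

$$q^\pm_{1,0}(v,\{\bar v'=m_\mp\})\ge e^{-R_0}/(n+1)^2\quad\text{for all }v.$$

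Moreover, on $\mathcal N=\{|b-1|\le\epsilon,\ |t|\le\epsilon\}$,

$$\Phi(b,t):=\sum_{v,v'}\min\{\sigma_+(v)q^+_{b,t}(v,v'),\ \sigma_-(v')q^-_{b,t}(v',v)\}\le Ce^{-R_0-cn[(b-1)^2+t^2+\rho|t|]}.$$

*Proof.* Put

$$G(h,t;m)=\tfrac{1+m}2\log\cosh(h+t)+\tfrac{1-m}2\log\cosh(h-t).$$

Consider one block with mean $m$, updated with field $h$ and coupling $t$. The probability of proposing mean $m'$ equals

$$\exp\big(-n[G(h,t;m)-G(h',t;m)-(h-h')m']\big)\tag{5}$$

times the same probability under any other field $h'$. In particular, (5) is an upper bound.

For $q^+$ use the comparison fields $(-t/2,-h_0)$ in the two blocks. For $q^-$ use $(h_0,t/2)$. The move $m_+\to m_-$ then has probability at most $e^{-nI(b,t)}$, where

$$I(b,t)=G(b\rho,t;\tfrac12)-G(-\tfrac t2,t;\tfrac12)+G(bu,t;0)-G(h_0,t;0)-\tfrac12(bu-h_0).$$

Since $G(h,t;-m)=G(h,-t;m)$, the move $m_-\to m_+$ has probability at most $e^{-nI(b,-t)}$.

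Set $R_0=nI(1,0)$. It is nonnegative by convexity of $\log\cosh$, and it equals $n(\rho^2/2+O(\rho^4))$. At $(b,t)=(1,0)$, the comparison fields give binomial counts whose means are the required integers. Each count equals its mean with probability at least $1/(n+1)$. This proves the first claim.

For $\rho=0$, the Hessian of $I$ at $(1,0)$ is $\operatorname{diag}(\frac34h_0^2,\frac14)$. So $I$ is uniformly strongly convex on $\mathcal N$ when $\epsilon$ and $\rho_0$ are small. By (4), $\nabla I(1,0)=(0,\frac12\tanh\rho)$. Therefore

$$\tfrac23I(b,|t|)+\tfrac13I(b,-|t|)\ge I(1,0)+\tfrac16|t|\tanh\rho+c[(b-1)^2+t^2].\tag{6}$$

Now group the terms of $\Phi$ by $(\bar v,\bar v')$, and write $D=D_+(v)$ and $D'=D_-(v')$. The bracket in (5) is affine in $m$ and $m'$, with slopes of size at most $2|t|\le1$ and $|h-h'|\le1$. By (3), a group contributes at most

$$e^{D+D'}\min\{e^{-6D-nI(b,t)},\ e^{-6D'-nI(b,-t)}\}.$$

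Bound the minimum by the geometric mean with weights $(\frac23,\frac13)$ if $t\ge0$, and $(\frac13,\frac23)$ otherwise. The result is at most

$$e^{-D-D'}\exp\big(-n[\tfrac23I(b,|t|)+\tfrac13I(b,-|t|)]\big).$$

The sum of $e^{-D-D'}$ over all groups is bounded, so (6) completes the proof. ∎

We also record where the lock lands for other parameters. Let $m(b,t)$ be the expectation of $\bar v'$ under $q^+_{b,t}$ when $\bar v=m_+$. For $\rho=0$,

$$m(b,t)=\big(\tfrac12\tanh t,\ -\tfrac12\tanh(bh_0+t)-\tfrac12\tanh(bh_0-t)\big).$$

This equals $m_-$ only at $(1,0)$, where its Jacobian is invertible. Its first coordinate is bounded away from zero for $|t|\ge1$. Passing to general $\rho$ changes it by $O(\rho)$. Hence, for $b\in[\frac12,2]$ and all $t$,

$$\|m(b,t)-m_-\|_1\ge c\min\{1,|b-1|+|t|\}-C\rho.\tag{7}$$

The conditional mean of $\bar v'$ is 1-Lipschitz in $\bar v$. So for $v\sim\sigma_+$ and $0<\varepsilon\le1$, (3) and Hoeffding's inequality give

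$$\Pr(\|\bar v'-m(b,t)\|_1\ge\varepsilon)\le Ce^{-cd\varepsilon^2}.\tag{8}$$

### C.2 The Target Distribution

Choose $z_1,\dots,z_N\in\{-1,1\}^{n'}$ with $|\langle z_j,z_k\rangle|\le n'/6$ for $j\ne k$. For large $d$, random vectors work by Hoeffding's inequality. Let $\tanh h_1=\frac34$, let $\nu_0$ be the uniform law of the selector, and set

$$\nu_j(w)\propto e^{h_1\langle z_j,w\rangle},\qquad W_j=\{w:\langle z_j,w\rangle\ge\tfrac23n'\}.$$

We join $\nu_0$ to $\nu_j$ by a law $\tau_j$. Let $B_0,B_1$ be the mass functions of $\mathrm{Bin}(n',\frac12)$ and $\mathrm{Bin}(n',\frac78)$, with modes $k_0\le k_1$. Define

$$\omega(k)=\begin{cases}B_0(k)/B_0(k_0),&k\le k_0,\\1,&k_0\le k\le k_1,\\B_1(k)/B_1(k_1),&k\ge k_1.\end{cases}$$

To sample $\tau_j$, draw $k$ with probability proportional to $\omega(k)$. Then draw $w$ uniformly among the vectors that agree with $z_j$ in exactly $k$ places. Since $B_1/B_0$ is increasing, $\max(B_0,B_1)\le\omega\le1$. Thus

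$$\max(\nu_0,\nu_j)\le(n'+1)\tau_j.\tag{9}$$

The target and its modes are

$$\pi=\frac1{2N}\sum_{j=1}^N(\mu_j^++\mu_j^-),\qquad\mu_j^+=\nu_j\otimes\sigma_+,\quad\mu_j^-=\tau_j\otimes\sigma_-,\qquad\Omega_j=W_j\times V_+ .$$

Each component, and hence $\pi$, changes by a bounded factor between neighbors. For $j\ne k$,

$$\langle z_j,w\rangle+\langle z_k,w\rangle\le\|z_j+z_k\|_1\le\tfrac76n',\tag{10}$$

so the sets $\Omega_j$ are disjoint. The measure $\mu_j^+$ gives negligible mass to $\Omega_j^c$, and every other component gives negligible mass to $\Omega_j$. This proves the bounds on $\pi(\Omega_j)$.

### C.3 The Energy Function

**Lemma C.2.** Let $A\ge1$. Suppose that $\varphi:\Theta\to\mathbb R$ changes by at most $A$ between neighbors, and that $g:\Theta\to[-A,A]^d$ is $A$-Lipschitz in the Euclidean norm. Then there is a smooth $U$ with $-(18A+3)I\preceq\nabla^2U\preceq-I$ such that

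$$U(x)=\varphi(x),\qquad\nabla U(x)=g(x)-(2A+2)x\qquad\text{for }x\in\Theta.$$

*Proof.* We use the interpolation theorem of Taylor et al. (2017). Finitely many values $V(x)$ and gradients $V'(x)$ extend to a convex function on $\mathbb R^d$ with $L$-Lipschitz gradient if and only if, for all data points $x,y$,

$$V(y)-V(x)-\langle V'(x),y-x\rangle\ge\|V'(x)-V'(y)\|^2/(2L).$$

Take $V=-\varphi$ and $V'(x)=2Ax-g(x)$. At Hamming distance $k$, the left side is at least $-Ak+4Ak-2Ak=Ak$, and $\|V'(x)-V'(y)\|^2\le36A^2k$. So $L=18A$ works.

The function $d-\|x\|^2-V(x)$ has the required values and gradients on $\Theta$. Its mollifications have Hessian between $-(18A+2)I$ and $-2I$. Their errors in value and gradient on $\Theta$ vanish as the mollification radius tends to zero. Correct each error by an affine function times a fixed smooth bump, equal to one near the vertex and supported within distance $\frac12$ of it. For a small enough radius, the correction has Hessian norm at most $1$. ∎

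Write $\mathsf p(\eta_j)=(2\beta_j-1,\delta_j)$. The numbers $\beta_j\in[\frac12,1]$ and $\delta_j\in[0,1]$ do not depend on $\lambda$. We use two kinds of piecewise linear cutoff:

- $\chi_j(w)$ rises from $0$ to $1$ as $\langle z_j,w\rangle/n'$ goes from $\frac7{12}$ to $\frac23$.
- $\psi(v)$ rises from $0$ to $1$ as $\bar v^1+\bar v^2$ goes from $-\frac14$ to $\frac14$.

Define

$$g(x)=\sum_j\chi_j(w)\Big[\beta_j^{-1}\big(h_1z_j,\ \psi(v)a_++(1-\psi(v))a_-\big)-\delta_jx\Big].$$

By (10), at most one summand is nonzero at each vertex. The cutoffs are $C/\sqrt d$-Lipschitz, and the vectors they multiply have bounded entries. So $g$ and $\varphi=\log\pi$ satisfy the hypotheses of Lemma C.2 with an absolute constant $A$.

Set $\lambda=2A+2$, and let $U$ be the resulting energy. It satisfies both assumptions with an absolute $\Gamma_0$, and its partial derivatives are bounded on $\Theta$. On $W_j\times V_\pm$,

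$$\beta\nabla U(x)+x/\alpha=b\,(h_1z_j,a_\pm)+tx,\qquad b=\frac\beta{\beta_j}=1+\frac{\Delta_1}{2\beta_j},\quad t=\beta\Delta_2 .\tag{11}$$

There the proposal updates the selector and the lock independently, and the lock kernel is $q^\pm_{b,t}$.

### C.4 Proof of Part i

Let $\mathcal D_\mu(f)=\sum_{x,i}\mu(x)(f(x^{(i)})-f(x))^2$.

**Mixing within a component.** Let $\mu$ be an exchangeable law on at most $d$ signs that changes by a bounded factor between neighbors. Suppose that the probabilities $\mu_k$ of having $k$ plus signs are unimodal in $k$. We claim that $\operatorname{Var}_\mu f\le d^C\mathcal D_\mu(f)$.

On each level $k$, the Bernoulli–Laplace spectral gap (Diaconis and Shahshahani, 1987) bounds the variance under the uniform law by $\sum_{i<i'}\mathbb E(f(x^{i\leftrightarrow i'})-f(x))^2$, where $x^{i\leftrightarrow i'}$ has two coordinates exchanged. A nontrivial exchange consists of two flips. So the expected variance within levels is at most $d^C\mathcal D_\mu(f)$.

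Let $\bar f_k$ be the mean of $f$ on level $k$. A uniform edge between consecutive levels has uniform endpoints, so $\sum_i\mu_i(\bar f_{i+1}-\bar f_i)^2\le\mathcal D_\mu(f)$. Unimodality gives $\mu_k\mu_l\le\mu_i$ for $k\le i\le l$. Hence

$$\sum_{k<l}\mu_k\mu_l(\bar f_l-\bar f_k)^2\le(d+1)^3\mathcal D_\mu(f),$$

which proves the claim.

Up to sign changes, each $\mu_j^\pm$ is a product of three such laws, and the inequality tensorizes. Under $\eta_0$, each flip has odds $\Theta(d^{-2})$, so $F_{\eta_0}(x,x^{(i)})\ge cd^{-2}\pi(x)$. Since $\mu_j^\pm\le2N\pi$, we obtain

$$\operatorname{Var}_{\mu_j^\pm}f\le d^C\mathcal E_{\eta_0}(f).\tag{12}$$

**Opening a lock.** Let $\zeta_j^\pm$ be $\nu_j\otimes\sigma_\pm$ conditioned on $\{w\in W_j,\ \bar v=m_\pm\}$. By (3) and (9), $\zeta_j^\pm\le d^C\mu_j^\pm$.

The key $\eta_j$ has $(b,t)=(1,0)$. From $W_j\times V_\pm$, it proposes a fresh selector from $\nu_j$ and a lock that is uniform given its block means. By Lemma C.1, this proposal is at least $d^{-C}e^{-R_0}\zeta_j^\mp$. Hence

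$$F_{\eta_j}(x,y)\ge d^{-C}e^{-R_0}\zeta_j^+(x)\zeta_j^-(y).\tag{13}$$

By Jensen's inequality, $(\zeta_j^+f-\zeta_j^-f)^2\le d^Ce^{R_0}\mathcal E_{\eta_j}(f)$.

**Combining.** If probability measures satisfy $\mu'\le A\mu$, then $(\mu'f-\mu f)^2\le A\operatorname{Var}_\mu f$. Compare the means of $f$ along the sequence

$$\mu_j^+,\quad\zeta_j^+,\quad\zeta_j^-,\quad\mu_j^-,\quad\nu_0\otimes\sigma_- .$$

By (9), (12) and (13), each consecutive squared difference is at most $d^Ce^{R_0}(\mathcal E_{\eta_0}(f)+\mathcal E_{\eta_j}(f))$. The last mean, call it $f_*$, does not depend on $j$. Part i follows by expanding $\operatorname{Var}_\pi f\le\mathbb E_\pi(f-f_*)^2$ over the components and using (12). ∎

### C.5 Proof of Part ii

Fix $j$ and $\eta$, with $(b,t)$ as in (11). Draw $X\sim\mu_j^+$, and draw $Y=(w',v')$ with probability proportional to $\exp\langle b(h_1z_j,a_+)+tX,\,Y\rangle$.

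The other components have negligible mass on $\Omega_j$. So for $E\subseteq\Omega_j^c$,

$$F_\eta(\Omega_j,E)\le\min\{\pi(E),\ \Pr(Y\in E)\}+Ce^{-cd}.\tag{14}$$

The selector $w'$ has independent coordinates and mean $\theta z_j$, where

$$\theta=\tfrac78\tanh(bh_1+t)+\tfrac18\tanh(bh_1-t).$$

For $k\ne j$ we have $\mathbb E\langle z_k,w'\rangle\le n'/6$. Hence the flow into $\bigcup_{k\ne j}\Omega_k$ is negligible, for every pair $\eta$. Since $\theta=\frac34$ at $(1,0)$, we may shrink $\epsilon$ so that $\theta\ge0.7$ on $\mathcal N$.

By (7), we can fix $\varepsilon\in(0,\frac14]$ and shrink $\rho_0$ so that $\|m(b,t)-m_-\|_1\ge2\varepsilon$ outside $\mathcal N$. Let $E_0=\{x:\|\bar v-m_-\|_1\le\varepsilon\}$. The complement of $E_0\cup\bigcup_k\Omega_k$ has negligible mass, so only the flow into $E_0$ remains.

If $(b,t)\notin\mathcal N$, this flow is negligible by (8) and (14).

If $(b,t)\in\mathcal N$, then $\Pr(w'\notin W_j)$ is negligible. So it suffices to bound the flow into $W_j\times V_-$, where (11) applies in both directions. Apart from measures of negligible total mass,

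$$\pi\le\nu_j\otimes\sigma_+\ \text{ on }\Omega_j,\qquad\pi\le\Big(\frac1N\sum_k\tau_k\Big)\otimes\sigma_-\ \text{ on }W_j\times V_- .$$

Sum over both selectors, using that a sum of minima is at most the minimum of the sums. The flow is then at most $\Phi(b,t)$ plus a negligible term.

Altogether,

$$F_\eta(\Omega_j,\Omega_j^c)\le\mathbf 1_{\mathcal N}(b,t)\,\Phi(b,t)+Ce^{-c_0d},$$

where $c_0$ is uniform in $\rho\le\rho_0$. Shrink $\rho_0$ once more so that $R_0\le c_0d/2$. By (11), $|b-1|\ge|\Delta_1|/2$ and $|t|\ge|\Delta_2|/2$. Lemma C.1 now gives part ii. ∎

## D Additional Results

In this appendix $\rho=0$, so $R_0=0$.

### D.1 The Fast Cycle without Laziness

The operator $P_\eta^2$ satisfies $0\preceq P_\eta^2\preceq I$, so the proof of Lemma 5.3(ii) applies to it. Its flow is at least $P_\eta(x,x)F_\eta(x,y)$. Since $P_{\eta_0}(x,x)\ge\frac12$ for large $d$, (12) holds for $P_{\eta_0}^2$.

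Now start from $\zeta_j^+$ and use $\eta_j$. By the central limit theorem, the proposal lies in $\{v\in V_-,\ D_-(v)\ge n^{1/4}\}$ with probability $1-o(1)$. This set has mass at most $Ce^{-cn^{1/4}}$, and $\zeta_j^+\le d^C\pi$, so the chain enters it with probability $o(1)$. Thus $\mathbb E_{\zeta_j^+}P_{\eta_j}(x,x)\ge\frac12$.

Replace $\zeta_j^+$ by the law proportional to $P_{\eta_j}(x,x)\zeta_j^+(x)$. This law is at most $2\zeta_j^+$, and with it (13) holds for $P_{\eta_j}^2$. The rest of Appendix C.4 is unchanged. ∎

### D.2 Proof of Proposition 5.9

Let $U$ be the energy of Theorem 5.7. Let $\mathcal C\subseteq\Theta$ be a maximal set of *codewords* at pairwise Hamming distance at least $5$. For $x\in\mathcal C$, set

$$U'(x)=U(x)+A',\qquad U'(x^{(i)})=U(x)+A'-2x_i\partial_iU(x).$$

Set $U'=U$ at all other vertices, and extend $U'$ multilinearly. For a large constant $A'$, the difference $r=U'-U$ satisfies $0\le r\le C$ on $\Theta$. So the new target $\pi'$ is within constant factors of $\pi$.

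At a vertex, $\partial_iU'(x)=\frac12x_i(U'(x)-U'(x^{(i)}))$. These derivatives are bounded, hence also bounded on $[-1,1]^d$, and $\nabla U'=\nabla U$ on $\mathcal C$.

It suffices to verify parts i and ii of Lemma 5.5 for $U'$. Indeed, $\pi'(\Omega_j)$ is of order $1/N$, so (1) then follows by taking the union of a smaller constant fraction of the modes.

**Part i.** We have $\operatorname{Var}_{\pi'}f\le C\operatorname{Var}_\pi f$, and (12) holds as before. Redefine $\zeta_j^\pm$ as $\nu_j\otimes\sigma_\pm$ conditioned on $\mathcal C\cap\{w\in W_j,\ D_\pm\le8\}$. Every vertex is within four flips of a codeword, so this event has probability at least $d^{-C}$. On it the proposals are the old ones, and four flips change all the relevant probabilities by bounded factors. Hence (13) holds, and the argument of Appendix C.4 applies.

**Part ii, flow from codewords.** The proposal is the old one, so (14) holds for this flow up to a constant factor. The flow into the other modes is negligible.

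Take $2\varepsilon=\min\{1,\|m(b,t)-m_-\|_1\}$ in the definition of $E_0$. The flow into $E_0$ is at most $Ce^{-cd\varepsilon^2}$ by (8). The complement of $E_0\cup\bigcup_k\Omega_k$ has mass at most $Ce^{-cd\varepsilon}$ by (3). Now (7) gives the required bound.

**Part ii, flow from other vertices.** We show that this flow is negligible for every pair. Discarding a negligible subset of $\Omega_j$, we may assume that:

- $\|\bar v-m_+\|_1\le\frac1{100}$;
- $|\langle z_k,w\rangle|\le n'/4$ for all $k\ne j$;
- $\pi=(1+O(1/d))\mu_j^+/(2N)$ at $x$ and its neighbors.

The last item follows from Markov's inequality and the bounded ratios between neighbors.

A vertex $x\notin\mathcal C$ has at most two neighbors with $r\ne0$. Put $t'=1/\alpha+\beta r(x)/2\ge0$. In all but two coordinates, and up to $O(1/d)$, the vector $\beta\nabla U'(x)+x/\alpha$ is as follows. On the selector it is $\beta h_1z_j+t'w$. On a lock block $v^k$ it is $t'v^k$ plus

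$$-7\beta\mathbf 1,\qquad7\beta v^k,\qquad\text{or}\qquad7\beta\mathbf 1,$$

according to whether $\bar v^k$ is above, at, or below its value in $m_+$.

Up to these errors, the proposed selector has conditional mean $\theta z_j+\theta'w$ with $|\theta|+|\theta'|\le1$. So it reaches $\bigcup_{k\ne j}W_k$ with negligible probability.

Let $(y_1,y_2)$ be the expected block means under these fields when the starting means are $m_+$. There are three cases:

- If block 2 is not above, then $y_2\ge0$.
- If block 1 is not above, then $y_1\ge\frac34\tanh\frac72-\frac14>0.49$.
- If both are above, then $3y_2-2y_1=\tanh(-7\beta-t')\ge-1$, whereas $m_-$ gives $-\frac32$.

In each case $\|(y_1,y_2)-m_-\|_1\ge\frac16$. The true conditional mean is within $\frac1{100}+o(1)$ of $(y_1,y_2)$. By Hoeffding's inequality, the proposal enters $\{\|\bar v-m_-\|_1\le\frac1{12}\}$ with negligible probability. The states outside this set and outside all the modes have negligible mass, which completes the proof. ∎
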